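# A Short Proof of Strong Convergence for a Nonexpansive Semigroup, Variational Inequalities and an Equilibrium Problem, with Averaging Times Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Hu proposed an iteration in a real Hilbert space for finding a common solution of four problems: a fixed point problem for a nonexpansive semigroup, a monotone equilibrium problem, and a variational inequality and a system of variational inequalities with inverse strongly monotone mappings. We give a short, self-contained proof of their strong convergence theorem, in which one energy gap controls all four residuals. We assume that a common solution exists and that the averaging times are bounded away from zero. We keep their bounds on the step sizes, but need none of their conditions on the variation of the parameters. Their statement omits the assumption that the averaging times tend to infinity, which their proof uses. An example shows that the statement is false as printed. Our theorem contains the corrected statement.

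*Keywords:* Nonexpansive semigroup; Equilibrium problem; Variational inequality; Viscosity approximation; Strong convergence

2010 Mathematics Subject Classification: 47H09; 47H10; 47H20

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\operatorname{Fix}(R)$ is the fixed point set of a mapping $R$. We call $R$ *nonexpansive* if it is $1$-Lipschitz.

A *nonexpansive semigroup* on $H$ is a family $\Im=\{S(u):u\ge0\}$ of nonexpansive mappings of $H$ into itself such that $S(0)=I$, $S(s+u)=S(s)S(u)$, and each orbit $u\mapsto S(u)x$ is continuous. Its common fixed points form the set $\operatorname{Fix}(\Im)$.

A mapping $A:C\to H$ is *$a$-inverse strongly monotone*, where $a>0$, if
$$\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2,\qquad x,y\in C.$$
Such a mapping is $1/a$-Lipschitz. The solution set of its variational inequality is
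$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, Ceng, Wang and Yao [2] studied the system
$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,& x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,& x\in C.\end{cases}\tag{1.1}$$
We write $\Psi$ for the set of first components $x^*$ of its solutions $(x^*,y^*)\in C\times C$.

For bifunctions $F,h:C\times C\to\mathbb R$, the equilibrium problem has the solution set
$$EP(F,h)=\{x\in C:F(x,y)+h(x,y)\ge0\ \text{ for all }y\in C\}.$$
As in [1, 4], we assume the following.

- **(E1)** Both $F$ and $h$ vanish on the diagonal, are convex in the second variable, and are monotone: $F(x,y)+F(y,x)\le0$, and likewise for $h$.
- **(E2)** $F$ is lower semicontinuous in the second variable, and $\limsup_{s\downarrow0}F(x+s(z-x),y)\le F(x,y)$ for all $x,y,z\in C$.
- **(E3)** $h$ is weakly upper semicontinuous in the first variable.

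Wen and Hu [1, Theorem 3.1] approximate a point common to these four sets by scheme (3.1) below, which averages the semigroup over intervals $[0,t_n]$. They first prove that $x_{n+1}-x_n\to0$ and then estimate each residual in turn. For the semigroup they use the ergodic lemma of Shimizu and Takahashi [5]. That lemma requires $t_n\to\infty$, a hypothesis missing from their statement.

Shorter methods are known for related schemes. Maingé's subsequence argument [6] avoids estimating $x_{n+1}-x_n$ along the whole sequence, and Aoyama and Kohsaka [7] give a general viscosity theorem for sequences of quasinonexpansive mappings. The closest proofs we know are those of Sulaver [8, 9], which treat an equilibrium problem with fixed point constraints and, in [9], system (1.1). They rest on the fact that a small decrease in the distance to a solution makes the *input* of a step almost fixed. They do not treat semigroup means. One could add the lemma of [5] to them as a separate argument, at the cost of assuming that $t_n\to\infty$ and that the relaxation weights $\beta_n$ tend to zero.

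In this paper we make that separate argument unnecessary. Lemma 2.4 shows that a small decrease in distance makes the *output* of a semigroup mean almost fixed. We therefore measure the energy just before averaging. The four residuals then appear as four consecutive drops of this energy, and one subsequence argument finishes the proof. It uses no ergodic lemma, no estimate of $x_{n+1}-x_n$, no resolvent theory, no maximal monotone operator, and no case distinction on the monotonicity of the error. For the averaging times it needs only $\liminf t_n>0$, and Example 3.1 shows that this condition cannot simply be deleted.

Lemmas 2.1–2.3 are standard, and we prove them for completeness. The device of absorbing the energy gap into the error term, used in Step 4, is also known; see [8, Lemma 2.2]. The variance identity behind Lemma 2.4 is familiar from nonlinear ergodic theory [5, 10], and Suzuki [11] showed that a mean over one fixed interval suffices to approximate common fixed points. What we have not found elsewhere is the inequality of Lemma 2.4 and the choice of energy that it suggests.

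## 2 Preliminaries

Besides elementary facts about weak convergence and Banach's contraction principle, we use only that the metric projection $P_C$ is nonexpansive and that, for $z\in C$,
$$z=P_Cx\iff\langle x-z,y-z\rangle\le0\ \text{ for all }y\in C.\tag{2.1}$$
Put $R_i=P_C(I-\mu_iB_i)$ and $Q=R_1R_2$. By (2.1), system (1.1) says that $x^*=R_1y^*$ and $y^*=R_2x^*$, as observed in [2]. Thus (2.1) gives
$$\Psi=\operatorname{Fix}(Q),\qquad VI(C,A)=\operatorname{Fix}\big(P_C(I-\lambda A)\big)\quad(\lambda>0).\tag{2.2}$$

**Lemma 2.1** (cf. [9, Lemma 2.2]). *Let $B:C\to H$ be $b$-inverse strongly monotone, let $0<\mu<2b$, and put $R=P_C(I-\mu B)$. For $x,y\in C$,*
$$\|Rx-Ry\|^2+\Big(1-\frac{\mu}{2b}\Big)\|(x-Rx)-(y-Ry)\|^2\le\|x-y\|^2.$$
*In particular, $R$ is nonexpansive.*

*Proof.* Write $\xi=x-y$, $\eta=Rx-Ry$ and $e=Bx-By$. Adding the inequalities (2.1) for $Rx$ and $Ry$ gives $\langle\xi-\eta,\eta\rangle\ge\mu\langle e,\eta\rangle$. Moreover,
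$$\langle e,\eta\rangle\ge b\|e\|^2-\|e\|\,\|\xi-\eta\|\ge-\frac{\|\xi-\eta\|^2}{4b}.$$
Insert these bounds in $\|\xi\|^2-\|\eta\|^2=\|\xi-\eta\|^2+2\langle\xi-\eta,\eta\rangle$. ∎

Suppose that $B_i$ is $b_i$-inverse strongly monotone and $0<\mu_i<2b_i$. For $z\in C$ and $p\in\Psi$, apply the lemma to $R_2$ at $(z,p)$ and to $R_1$ at $(R_2z,R_2p)$. The two displacement vectors add up to $z-Qz$, so
$$\|Qz-p\|^2+k\|z-Qz\|^2\le\|z-p\|^2,\qquad k=\tfrac12\min_i\Big(1-\frac{\mu_i}{2b_i}\Big)>0.\tag{2.3}$$

**Lemma 2.2** (demiclosedness; cf. [12]). *Let $D\subset H$ be closed and convex, and let $R:D\to H$ be nonexpansive. If $v_n\in D$, $v_n\rightharpoonup q$ and $v_n-Rv_n\to0$, then $Rq=q$. Moreover, $\operatorname{Fix}(R)$ is closed and convex.*

*Proof.* For $v,q\in D$ we have $\|v-Rq\|\le\|v-Rv\|+\|v-q\|$. Squaring and expanding gives
$$\|q-Rq\|^2+2\langle v-q,q-Rq\rangle\le\|v-Rv\|\big(\|v-Rv\|+2\|v-q\|\big).$$
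Taking $v=v_n$ and passing to the limit proves the first assertion, and hence closedness. If $q$ is a convex combination of two fixed points, substitute each for $v$ and form the same combination of the two inequalities. This gives $\|q-Rq\|^2\le0$. ∎

**Lemma 2.3** (Minty's argument; cf. [3]). *Assume (E1)–(E3) and put $G=F+h$. For $q\in C$ the following are equivalent:*

*(a) $q\in EP(F,h)$;*

*(b) $F(y,q)-h(q,y)\le0$ for all $y\in C$;*

*(c) $G(y,q)\le0$ for all $y\in C$.*

*The left side of (b) is weakly lower semicontinuous in $q$, and $EP(F,h)$ is closed and convex.*

*Proof.* Monotonicity of $F$ gives (a)⇒(b), and monotonicity of $h$ gives (b)⇒(c). Assume (c), and put $y_s=q+s(y-q)$ for $y\in C$ and $0<s<1$. Then
$$0=G(y_s,y_s)\le sG(y_s,y)+(1-s)G(y_s,q)\le sG(y_s,y).$$
Divide by $s$ and let $s\downarrow0$ to obtain $G(q,y)\ge0$, which is (a).

The function $F(y,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous, and $-h(\cdot,y)$ is weakly lower semicontinuous by (E3). So (b) defines a closed set, while (c) defines a convex one. ∎

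The next lemma is the key to the proof.

**Lemma 2.4.** *Let $\Im$ be a nonexpansive semigroup on $H$ and $p\in\operatorname{Fix}(\Im)$. For $x,v\in H$, $\beta\in[0,1]$ and $t>0$, put*
$$m=\beta x+\frac{1-\beta}{t}\int_0^tS(u)v\,du.$$
*Then, for $0\le s\le t/2$,*
$$\|m-p\|^2+\frac{1-\beta}{8}\|S(s)m-m\|^2\le\beta\|x-p\|^2+(1-\beta)\|v-p\|^2.$$

*Proof.* Let $V=\frac1t\int_0^t\|S(u)v-m\|^2du$. When squares are expanded about the mean $m$, the cross terms cancel:
$$\|m-p\|^2+\beta\|x-m\|^2+(1-\beta)V=\beta\|x-p\|^2+\frac{1-\beta}{t}\int_0^t\|S(u)v-p\|^2du.$$
Since $\|S(u)v-p\|\le\|v-p\|$, it remains to show that $\|S(s)m-m\|^2\le8V$. Passing through the point $S(s)S(u)v$, we have
$$\|S(s)m-m\|\le\|m-S(u)v\|+\|S(u+s)v-m\|.$$
Square this and integrate over $0\le u\le t/2$. As $u+s\le t$, we get $\frac t2\|S(s)m-m\|^2\le2tV+2tV$. ∎

## 3 Main result

**Theorem 3.1.** *Let $A,B_1,B_2:C\to H$ be inverse strongly monotone with constants $a,b_1,b_2$, and let $0<\mu_i<2b_i$. Let $F,h$ satisfy (E1)–(E3), let $\Im$ be a nonexpansive semigroup on $H$, and suppose that*
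$$\Omega:=\operatorname{Fix}(\Im)\cap EP(F,h)\cap VI(C,A)\cap\Psi\ne\emptyset.$$
*Let $\phi:H\to H$ be nonexpansive, and let $T$ be a bounded linear operator on $H$ with $\langle Tx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. Let $\theta>0$ and $0<\gamma<\theta\bar\gamma$. Suppose that $x_1\in H$ and that, for $n\ge1$, the points $u_n\in C$, $z_n$, $y_n$, $w_n$, $x_{n+1}$ satisfy*
$$\begin{cases}F(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2pt] z_n=P_C(u_n-\lambda_nAu_n),\\[2pt] y_n=\delta_nz_n+(1-\delta_n)Qz_n,\\[2pt] w_n=\alpha_n\gamma\phi(x_n)+(I-\alpha_n\theta T)y_n,\\[2pt] x_{n+1}=\beta_nx_n+\dfrac{1-\beta_n}{t_n}\displaystyle\int_0^{t_n}S(u)w_n\,du,\end{cases}\tag{3.1}$$
*where $Q=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$, $\alpha_n,\beta_n,\delta_n\in[0,1]$, $r_n,t_n,\lambda_n>0$, and*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $\limsup\beta_n<1$ and $\limsup\delta_n<1$;*

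*(iii) $\liminf r_n>0$ and $\liminf t_n>0$;*

*(iv) $0<\liminf\lambda_n\le\limsup\lambda_n<2a$.*

*Then the equation $w=P_\Omega(\gamma\phi+I-\theta T)w$ has exactly one solution, and $x_n\to w$.*

*Proof.* **Step 1. The point $w$.** By (2.2) and Lemmas 2.1–2.3, $\Omega$ is closed and convex. Fix $\sigma\in(\gamma,\theta\bar\gamma)$ and put $c=\sigma-\gamma$. As in the usual steepest descent estimate [13],
$$\|(I-\rho\theta T)x\|^2\le(1-2\rho\theta\bar\gamma+\rho^2\theta^2\|T\|^2)\|x\|^2\qquad(\rho\ge0).$$
Hence there is $\rho_0\in(0,1/(2\sigma)]$ such that
$$\|I-\rho\theta T\|\le1-\rho\sigma\qquad(0\le\rho\le\rho_0).\tag{3.2}$$
So $P_\Omega(I+\rho(\gamma\phi-\theta T))$ is a contraction for $\rho=\rho_0$, and it has a unique fixed point $w$. By (2.1), for every $\rho>0$ its fixed point equation is equivalent to
$$w\in\Omega,\qquad\langle g,q-w\rangle\le0\ \text{ for all }q\in\Omega,\qquad\text{where }g=\gamma\phi(w)-\theta Tw.\tag{3.3}$$
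Taking $\rho=1$ gives the first assertion.

After discarding finitely many terms, we may assume that $\alpha_n\le\rho_0$ and that the numbers
$$r_n,\qquad t_n/2,\qquad(1-\beta_n)/8,\qquad1-\lambda_n/(2a),\qquad(1-\delta_n)k$$
are all at least some fixed $\kappa>0$.

**Step 2. One gap controls the four residuals.** Define the energy and the gap by
$$E_{n+1}=\beta_n\|x_n-w\|^2+(1-\beta_n)\|w_n-w\|^2,\qquad d_n=E_n-\|y_n-w\|^2.$$
For $n\ge2$ and $0\le s\le\kappa$,
$$\begin{aligned}E_n-\|x_n-w\|^2&\ge\kappa\|x_n-S(s)x_n\|^2,\\ \|x_n-w\|^2-\|u_n-w\|^2&\ge\|x_n-u_n\|^2,\\ \|u_n-w\|^2-\|z_n-w\|^2&\ge\kappa\|u_n-z_n\|^2,\\ \|z_n-w\|^2-\|y_n-w\|^2&\ge\kappa\|z_n-Qz_n\|^2.\end{aligned}\tag{3.4}$$
The first line is Lemma 2.4, applied to the step that produces $x_n$. For the second, take $y=w$ in (3.1). Since $G(u_n,w)\le0$ by Lemma 2.3(c), we get $\langle x_n-u_n,u_n-w\rangle\ge0$, which is the stated inequality. The third is Lemma 2.1 with (2.2). The fourth follows from (2.3) and the convexity of $\|\cdot\|^2$.

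The left sides of (3.4) add up to $d_n$. Thus $d_n\ge0$, and $d_n$ bounds each right side.

**Step 3. The energy recursion.** We have
$$w_n-w-\alpha_ng=(I-\alpha_n\theta T)(y_n-w)+\alpha_n\gamma\big(\phi(x_n)-\phi(w)\big).$$
By (3.2) and (3.4),
$$\|w_n-w-\alpha_ng\|\le(1-\sigma\alpha_n)\sqrt{E_n-d_n}+\gamma\alpha_n\sqrt{E_n}.\tag{3.5}$$
In particular $\|w_n-w\|\le(1-c\alpha_n)\sqrt{E_n}+\alpha_n\|g\|$, so $E_{n+1}\le\max\{E_n,\|g\|^2/c^2\}$. Therefore $E_n$ is bounded, and so are $x_n,u_n,z_n,y_n,w_n$.

The two weights in (3.5) have sum at most $1$, and $1-\sigma\alpha_n\ge\frac12$. Squaring (3.5) and using convexity, we obtain
$$\|w_n-w\|^2-2\alpha_n\langle g,w_n-w\rangle\le(1-c\alpha_n)E_n-\tfrac12d_n.$$
With $\tau_n=c\alpha_n(1-\beta_n)\in[0,1]$, this yields
$$E_{n+1}\le(1-\tau_n)E_n+(1-\beta_n)\big(2\alpha_n\langle g,w_n-w\rangle-\tfrac12d_n\big).\tag{3.6}$$

**Step 4. Convergence.** Fix $\varepsilon>0$. We claim that
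$$2\alpha_n\langle g,w_n-w\rangle-\tfrac12d_n\le c\varepsilon\alpha_n\quad\text{for all large }n.\tag{3.7}$$
Suppose that the inequality fails along a subsequence. Along it, $\langle g,w_n-w\rangle>c\varepsilon/2$, and $d_n\to0$ because $\alpha_n\to0$ and $w_n$ is bounded. Passing to a further subsequence, assume that $u_n\rightharpoonup q\in C$ and $\lambda_n\to\lambda\in(0,2a)$.

Along this subsequence all four residuals in (3.4) tend to zero. So do
$$z_n-y_n=(1-\delta_n)(z_n-Qz_n)\qquad\text{and}\qquad w_n-y_n=\alpha_n(\gamma\phi(x_n)-\theta Ty_n).$$
Hence $x_n$, $z_n$ and $w_n$ also converge weakly to $q$. Each line of (3.4) now places $q$ in one of the four sets.

(a) By Lemma 2.2, $S(s)q=q$ for $0\le s\le\kappa$. The semigroup law gives $q\in\operatorname{Fix}(\Im)$.

(b) For $y\in C$, monotonicity of $F$ and (3.1) give
$$F(y,u_n)-h(u_n,y)\le\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\to0.$$
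By Lemma 2.3, $q\in EP(F,h)$.

(c) We have $\|u_n-P_C(I-\lambda A)u_n\|\le\|u_n-z_n\|+|\lambda_n-\lambda|\,\|Au_n\|\to0$. By Lemma 2.2 and (2.2), $q\in VI(C,A)$.

(d) Since $z_n-Qz_n\to0$, Lemma 2.2 and (2.2) give $q\in\Psi$.

Thus $q\in\Omega$ and $\langle g,q-w\rangle\ge c\varepsilon/2$, contrary to (3.3). This proves (3.7).

By (3.6) and (3.7), for all large $n$,
$$E_{n+1}-\varepsilon\le(1-\tau_n)(E_n-\varepsilon).$$
Since $\sum\tau_n=\infty$, it follows that $\limsup E_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $\|x_n-w\|^2\le E_n\to0$. ∎

**Remark 3.1** (relation to [1, Theorem 3.1]). The scheme and the limit are those of [1]. We read the "strongly bounded" operator there as strongly positive and bounded, as its proof does. Wen and Hu assume (i), (iv) and $\liminf r_n>0$, together with the following:

- $\beta_n\to0$, $\delta_n\to0$ and $\theta\le\|T\|^{-1}$;
- each of $\alpha_n,\beta_n,\delta_n,r_n,\lambda_n$ has absolutely summable increments;
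- $|t_n-t_{n-1}|/\big(t_n\alpha_n(1-\beta_n)\big)\to0$;
- a coercivity condition (H) on $F$ and $h$.

Their equation (3.11) also uses $t_n\to\infty$. These assumptions imply ours, so Theorem 3.1 contains their theorem once the omitted hypothesis is restored. It also allows bounded or irregular averaging times, and $T$ need not be self-adjoint.

Condition (H) serves to make the first line of (3.1) solvable, a fact that [1] quotes from [4]. Our theorem applies to any sequences satisfying (3.1), so its proof does not use (H).

**Example 3.1** (the printed statement needs a further hypothesis). Take $H=C=\mathbb R$, $F=h=0$, $A=B_1=B_2=0$ and $S(u)x=e^{-u}x$, so that $\Omega=\{0\}$. Let $T=I$, $\phi\equiv2$, $\gamma=\frac12$, and
$$\theta=\bar\gamma=a=b_i=\mu_i=\lambda_n=r_n=1,\qquad\beta_n=\delta_n=0,\qquad\alpha_n=t_n=n^{-1/2}.$$
Every hypothesis printed in [1] holds. In particular, $|t_n-t_{n-1}|/(t_n\alpha_n)=O(n^{-1/2})$, and (H) holds at $x$ with the bounded set $\{x\}$. The scheme becomes
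$$x_{n+1}=\frac{1-e^{-\alpha_n}}{\alpha_n}\big(\alpha_n+(1-\alpha_n)x_n\big).$$
If $x_n\ge\frac12$, then $x_{n+1}\ge\frac12(1-\frac{\alpha_n}2)(1+\alpha_n)\ge\frac12$. Starting from $x_1=1$, the sequence therefore does not converge to $w=0$.

We close with the counterparts of the two corollaries in [1].

**Corollary 3.2.** *Let $Y:H\to H$ be nonexpansive. In Theorem 3.1, replace $\operatorname{Fix}(\Im)$ by $\operatorname{Fix}(Y)$, replace the integral mean by $\frac1{n+1}\sum_{j=0}^nY^jw_n$, and omit the condition on $t_n$. Under the remaining hypotheses, the conclusion still holds.*

*Proof.* In the proof of Lemma 2.4, use the discrete mean and put $V=\frac1{n+1}\sum_{j=0}^n\|Y^jv-m\|^2$. Square the inequality $\|Ym-m\|\le\|m-Y^jv\|+\|Y^{j+1}v-m\|$ and sum over $0\le j<n$. This gives $n\|Ym-m\|^2\le4(n+1)V\le8nV$. So Lemma 2.4 holds with $Y$ in place of $S(s)$, and the proof of Theorem 3.1 applies with the same replacement. ∎

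**Corollary 3.3.** *In Theorem 3.1, omit $B_1$, $B_2$, $\Psi$ and $\delta_n$, and put $y_n=z_n$. Under the remaining hypotheses, including $\liminf t_n>0$, the conclusion holds with $\Omega=\operatorname{Fix}(\Im)\cap EP(F,h)\cap VI(C,A)$.*

*Proof.* Take $B_1=B_2=0$ and $\delta_n=0$. Then $Q$ is the identity on $C$ and $\Psi=C$. ∎
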